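\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Sy}{\mathrm{S^+(p,d)}}
\newcommand{\Si}{\mathrm{S_{diag}^+(p,d)}}
\newcommand{\Sii}{\mathrm{S_{isot}^+(p,d)}}

\begin{document}

\title{A short proof of the low-rank plus diagonal projection formula and of its linear cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large $d\times d$ covariance matrix governed by a differential equation can be tracked in the form ``rank $p$ plus diagonal'' by projecting its derivative onto a tangent space. Bonnabel, Lambert and Bach found a closed form for this projection and showed how to evaluate it at a cost linear in $d$. We give a short, self-contained proof of both results. The closed form follows from one orthogonality check. For the cost, we observe that every solution of the underlying $d\times d$ linear system lies in an explicit subspace of dimension $O(p^2)$. This replaces the technical lemma and the Woodbury inversion of the original argument, and it covers the degenerate points where that inversion is undefined. Given the diagonal of the symmetric matrix to be projected and its product with the $d\times p$ factor, the projection is obtained at every point, in factored form, with $O(dp^4)$ operations of exact arithmetic.
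\end{abstract}

\section{Introduction}

A positive semi-definite matrix of size $d\times d$ has about $d^2/2$ free entries, too many to store or update when $d$ is large. A common remedy is to keep only a matrix $URU^T$, where $U\in\RR^{d\times p}$ satisfies $U^TU=I_p$, the matrix $R$ is symmetric positive definite, and $1\le p<d$. These matrices form the set $\Sy$. They are singular, which is a drawback when they stand for covariances. Adding a diagonal matrix $\psi$ with positive diagonal restores invertibility. Following \cite{BLB}, we write $\Si$ for the set of matrices $URU^T+\psi$, and call this the factor analysis (FA) form. The variant $URU^T+s(I-UU^T)$, with $s>0$, is named after probabilistic principal component analysis (PPCA) \cite{TB}, and the corresponding set is $\Sii$.

Suppose that the matrix to be approximated solves $\dot X=F(X)$. An approximation $Y$ can be propagated in one of these sets, say $\mathcal M$, by taking for $\dot Y$ the solution of
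\begin{equation}\label{problem}
\min_{\delta Y\in\mathcal T_Y\mathcal M}\norm{H-\delta Y},\qquad H=F(Y),
\end{equation}
in the Frobenius norm. This is the principle of dynamical low-rank approximation, due to Koch and Lubich \cite{KL}. Le Bris and Rouchon \cite{LR} applied it on $\Sy$ to Lindblad and Riccati equations.

Bonnabel, Lambert and Bach \cite{BLB} solved \eqref{problem} on the other two sets. Their main result concerns the FA form. Let
\begin{equation}\label{Kb}
\Pi=I-UU^T,\qquad K=(\Pi_{ij}^2)_{1\le i,j\le d},\qquad b=\diag(\Pi H\Pi).
\end{equation}
Then the diagonal term of the projection is given by $K^+b$, where $+$ is the Moore--Penrose inverse, and it can be computed at a cost linear in $d$ \cite[Propositions 3 and 4]{BLB}.

Their proof is the only one we know of. It quotes the solution on $\Sy$, minimizes over the low-rank variables, and differentiates the remaining cost. An appendix then expands the same cost a second time, into five terms, and differentiates it again. Finally Woodbury's identity is applied, which requires two matrices to be invertible. The present proof is simpler in the following ways.
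\begin{itemize}
\item There is no cost function to expand or differentiate. We write down the residual and check that it is orthogonal to the tangent space. The same check serves for all three sets.
\item The technical lemma \cite[Lemma 1]{BLB} gives way to the square of one scalar, $\Pi_{ij}$.
\item There is no inversion formula and no case distinction. All solutions of $Kx=b$ lie in a known subspace of dimension $O(p^2)$, and we solve the system there. Given $\diag(H)$ and $HU$, this takes $O(dp^4)$ operations of exact arithmetic for every $U$, including those for which Woodbury's identity is unavailable.
\end{itemize}

Section~\ref{sec:lr} contains the orthogonality check. Section~\ref{sec:fa} deduces the closed forms, and Section~\ref{sec:impl} proves the linear cost. The whole proof of the main result consists of Lemma~\ref{lem} and Propositions~\ref{prop:fa} and~\ref{prop:cost}. Section~\ref{sec:ric} specializes the formulas to the Riccati equation.

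As for related work, the projection formulas themselves are those of \cite{KL,LR,BLB}, and Lemma~\ref{lem} is an instance of the classical principle of partitioned regression. The matrix $K$ has a long history in the estimation of heteroskedastic variances; see \cite{HRK}, and \cite{DS} for its invertibility. It also appears in minimum trace factor analysis \cite{SCPW}, together with the threshold $1/2$ for the squared row norms of $U$ that we meet below. Its splitting into a diagonal and a low-rank term is used in \cite{BLB}, and earlier, for more general covariance structures, by Boot, Niccodemi and Wansbeek \cite{BNW}. Both papers go on to use the inverses of $K$ and of its first term. Restricting a linear system to a subspace is the usual Galerkin idea. Our contribution is the direct argument, and the choice of a subspace that works for every $U$.

\section{Background on low-rank approximation}\label{sec:lr}

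We use the inner product $\langle X,X'\rangle=\tr(X^TX')$. The vector of diagonal entries of $X$ is $\diag(X)$, and $\Diag(x)$ is the diagonal matrix built on $x$. The canonical basis of $\RR^d$ is $e_1,\dots,e_d$. Recall that when a linear system $Ax=c$ is solvable, $A^+c$ is its shortest solution. Throughout, $H$ is an arbitrary symmetric $d\times d$ matrix.

\subsection{Geometry of $\Sy$}

The matrix $\Pi$ of \eqref{Kb} is an orthogonal projector of rank $d-p$, and $\Pi U=0$. The tangent vectors to $\Sy$ at $URU^T$ are the matrices $\delta U RU^T+U\delta RU^T+UR\delta U^T$, where
\begin{equation}\label{gauge}
\delta U\in\RR^{d\times p},\quad U^T\delta U=0,\qquad \delta R\in\RR^{p\times p},\quad \delta R^T=\delta R.
\end{equation}

\subsection{Best approximation on the tangent space}

We allow from the start for an additional term in the tangent vectors.

\begin{lem}\label{lem}
Let $\tilde R$ be an invertible symmetric $p\times p$ matrix, and let $\mathcal D$ be a linear space of symmetric $d\times d$ matrices. Let $\mathcal T$ be the space of all matrices
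\begin{equation}\label{tangent}
\delta Y=\delta U\tilde RU^T+U\delta RU^T+U\tilde R\delta U^T+D,
\end{equation}
with $\delta U,\delta R$ as in \eqref{gauge} and $D\in\mathcal D$. Suppose that, for some $D\in\mathcal D$, the matrix $E=\Pi(H-D)\Pi$ is orthogonal to $\mathcal D$. Then the orthogonal projection of $H$ onto $\mathcal T$ is $H-E$. It is given by \eqref{tangent} with this $D$ and
\begin{equation}\label{factors}
\delta U=\Pi(H-D)U\tilde R^{-1},\qquad \delta R=U^T(H-D)U.
\end{equation}
\end{lem}

\begin{proof}
The matrices \eqref{factors} satisfy \eqref{gauge}. Multiplying $H-D$ on both sides by $I=UU^T+\Pi$ gives
\[
H-D=\delta U\tilde RU^T+U\delta RU^T+U\tilde R\delta U^T+E,
\]
so $H-E\in\mathcal T$. Since $EU=0$ and $U^TE=0$, the residual $E$ is orthogonal to the first three terms of any matrix \eqref{tangent}. It is orthogonal to the fourth by assumption.
\end{proof}

The choice $\tilde R=R$, $\mathcal D=\{0\}$ gives the known low-rank result.

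\begin{prop}[\cite{KL,LR}]
The orthogonal projection of $H$ onto $\mathcal T_Y\Sy$ at $Y=URU^T$ is $H-\Pi H\Pi$. Its factors are $\delta U=\Pi HUR^{-1}$ and $\delta R=U^THU$.
\end{prop}

\section{Optimal approximation with a diagonal term}\label{sec:fa}

\subsection{Geometry of $\Si$ and $\Sii$}

As in \cite{BLB}, the tangent space at a factored matrix is the linear space of its first-order variations; no manifold structure is needed. Differentiating the two forms gives spaces of type \eqref{tangent}:
\begin{align*}
\text{(PPCA)}\qquad &Y=URU^T+s\Pi, && \tilde R=R-sI, && D=\delta s\,\Pi,\quad \delta s\in\RR,\\
\text{(FA)}\qquad &Y=URU^T+\psi, && \tilde R=R, && D=\delta\psi\ \text{diagonal}.
\end{align*}
In each case it remains to choose $D$ so that $E$ is orthogonal to $\mathcal D$.

\subsection{Projection in the PPCA form}

\begin{prop}[{\cite[Proposition 2]{BLB}}]\label{prop:ppca}
If $R-sI$ is invertible, the orthogonal projection of $H$ onto $\mathcal T_Y\Sii$ is $H-\Pi H\Pi+\delta s\,\Pi$, with factors
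\[
\delta s=\frac{\tr(H)-\tr(U^THU)}{d-p},\qquad \delta U=\Pi HU(R-sI)^{-1},\qquad \delta R=U^THU.
\]
\end{prop}

\begin{proof}
Here $\langle E,\Pi\rangle=\tr(\Pi H)-(d-p)\delta s=0$. Apply Lemma~\ref{lem}, noting that $DU=0$.
\end{proof}

The invertibility of $R-sI$ is implicit in the statement of \cite{BLB}, which contains the same inverse.

\subsection{Projection in the FA form}

\begin{prop}[{\cite[Proposition 3]{BLB}}]\label{prop:fa}
With $K$ and $b$ as in \eqref{Kb}, the system $Kx=b$ is solvable. The orthogonal projection of $H$ onto $\mathcal T_Y\Si$ is $\delta URU^T+U\delta RU^T+UR\delta U^T+\delta\psi$, where
\begin{equation}\label{FA}
\delta\psi=\Diag(K^+b),\qquad \delta U=\Pi(H-\delta\psi)UR^{-1},\qquad \delta R=U^T(H-\delta\psi)U.
\end{equation}
\end{prop}

\begin{proof}
The matrices $F_i=\Pi e_ie_i^T\Pi$ satisfy $\langle F_i,F_j\rangle=K_{ij}$ and $\langle F_i,H\rangle=b_i$. Thus $Kx=b$ is the system of normal equations for projecting $H$ onto their span, and it is solvable. For $D=\Diag(x)$ we have $E_{ii}=b_i-\sum_j\Pi_{ij}^2x_j=(b-Kx)_i$. With $x=K^+b$, the diagonal of $E$ therefore vanishes, and Lemma~\ref{lem} applies.
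\end{proof}

\section{Implementation}\label{sec:impl}

A general $H$ cannot even be read in linear time. We take as input $U$, $R$, $\diag(H)$ and $HU$, which are also the data used by the formulas of \cite{BLB}. For example, if $H$ is a diagonal matrix plus $GG^T$ with $G\in\RR^{d\times r}$, the last two cost $O(dpr)$. We count exact operations on real numbers, including square roots and comparisons.

\subsection{A linear-cost formulation for the FA form}

Let $u_i=U^Te_i$ be the $i$-th row of $U$, written as a column. Then $\Pi e_i=e_i-Uu_i$, so
\begin{align}
b_i&=H_{ii}-2u_i^T(HU)^Te_i+u_i^T(U^THU)u_i,\label{b}\\
K_{ij}&=(e_i^Te_j-u_i^Tu_j)^2=(1-2\norm{u_i}^2)\,e_i^Te_j+(u_i^Tu_j)^2.\notag
\end{align}
The second line says that
\begin{equation}\label{split}
K=\Delta+\Upsilon\Upsilon^T.
\end{equation}
Here $\Delta$ is diagonal with entries $1-2\norm{u_i}^2$, and $\Upsilon$ has $p(p+1)/2$ columns, its $i$-th row listing the numbers $\sqrt2\,U_{ik}U_{il}$ ($k<l$) and $U_{ik}^2$. Let $J=\{i:\Delta_{ii}=0\}$, and let $I_J$ be the matrix with columns $e_i$, $i\in J$.

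\begin{prop}\label{prop:cost}
Let the columns of $V$ be an orthonormal basis of the range of
\[
W=\big[\,\Delta^+b,\ \ \Delta^+\Upsilon,\ \ I_J\,\big].
\]
For every $U$ with orthonormal columns, $W$ has at most $n=p(p+1)/2+2p+1$ columns, and
\begin{equation}\label{solve}
K^+b=V(KV)^+b.
\end{equation}
Given $U$, $R$, $\diag(H)$ and $HU$, the factors \eqref{FA} can be computed in $O(dp^4)$ operations.
\end{prop}

\begin{proof}
We have $\sum_i\norm{u_i}^2=p$, and each $i\in J$ contributes $1/2$, so $|J|\le2p$. If $Kx=b$, then $\Delta x=b-\Upsilon\Upsilon^Tx$ by \eqref{split}, whence
\begin{equation}\label{trap}
x=\Delta^+b-\Delta^+\Upsilon\,(\Upsilon^Tx)+\sum_{i\in J}x_ie_i\ \in\ \operatorname{range}(W).
\end{equation}
So $y\mapsto Vy$ is a norm-preserving bijection from the solutions of $KVy=b$ to those of $Kx=b$. Solutions exist by Proposition~\ref{prop:fa}, and the shortest ones correspond. This is \eqref{solve}.

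Forming $b$ by \eqref{b}, and then $W$, costs $O(dp^2)$. Three steps follow: Gram--Schmidt on $W$, the product $KV=\Delta V+\Upsilon(\Upsilon^TV)$, and a minimum-norm least-squares solve with $d$ rows and at most $n$ columns. Each costs $O(dn^2)=O(dp^4)$ by the standard algorithms \cite[Chapter 5]{GVL}. Finally, with $Z=HU-\delta\psi\,U$, the matrices $\delta R=U^TZ$ and $\delta U=(Z-U\delta R)R^{-1}$ cost $O(dp^2)$.
\end{proof}

This completes the proof of the main result. The next remarks are not part of it, but relate it to the expressions in \cite[Proposition 4]{BLB}.

\begin{rem}
In the notation of \cite{BLB}, $\Delta=I-2\bar D$, and \eqref{b} reads $b=\bar h-2\bar h_U+\Lambda$. By \eqref{split}, their formula (30) is therefore $K^+b$. Suppose now that $\Delta$ and $K$ are both invertible, and put $\varphi=\Delta^{-1}$. Multiplying \eqref{trap} by $\Upsilon^T$ gives $(I+\Upsilon^T\varphi\Upsilon)\Upsilon^Tx=\Upsilon^T\varphi b$, where $\det(I+\Upsilon^T\varphi\Upsilon)=\det(\varphi K)\ne0$. Substituting back into \eqref{trap} gives their Woodbury formula (36):
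\begin{equation}\label{woodbury}
x=\varphi b-\varphi\Upsilon(I+\Upsilon^T\varphi\Upsilon)^{-1}\Upsilon^T\varphi b.
\end{equation}
\end{rem}

\begin{rem}
Either condition for \eqref{woodbury} can fail while the other holds, already for $p=1$ and any $d\ge3$. If $U=e_1$, then $\Delta$ is invertible but $K=\Diag(0,1,\dots,1)$ is not. If $U=(1/\sqrt2,1/2,1/2,0,\dots,0)^T$, then $\Delta=\Diag(0,1/2,1/2,1,\dots,1)$ is singular, while $K$ is positive definite because $\Upsilon_1\neq0$. Formula \eqref{solve} applies in both cases.
\end{rem}

\subsection{Cost in operations and memory}

Given $\tr(H)$ and $HU$, the PPCA factors cost $O(dp^2)$. For the FA form, the discussion in \cite[Section 4.2]{BLB} quotes $O(dp^2)+O(p^6)$. That count leaves out the assembly of $\Upsilon^T\varphi\Upsilon$, which takes of the order of $dp^4$ operations by ordinary matrix multiplication. Once this is included, \eqref{woodbury} costs as much as \eqref{solve}. We prove the linearity in $d$ asserted by \cite[Proposition 4]{BLB}, and claim no dependence on $p$ better than $p^4$.

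The memory bound $O(dp+p^4)$ of \cite[Table 1]{BLB} holds for \eqref{solve} as well. The $i$-th rows of $\Upsilon$ and $W$ can be rebuilt from $u_i$, $b_i$ and $J$ in $O(p^2)$ operations, so these matrices need not be stored. Gram--Schmidt uses only $W^TW$ and returns a small matrix $C$ with $V=WC$. We then write
\[
(KV)^+b=\big((KV)^TKV\big)^+(KV)^Tb.
\]
The small matrices $W^TW$, $\Upsilon^TV$, $(KV)^TKV$ and $(KV)^Tb$ are sums over rows. They are accumulated in a fixed number of passes, at a cost $O(p^4)$ per row, and a last pass gives the entries of $K^+b$.

\section{Application to the Riccati equation}\label{sec:ric}

Take $H=AY+YA^T+Q-YSY$, with $Q$ and $S$ symmetric. The projected vector fields of \cite[Propositions 5 and 6]{BLB} follow by substitution.

In the PPCA form we have $YU=UR$ and $\Pi Y=Y\Pi=s\Pi$. Wherever $R-sI$ is invertible, Proposition~\ref{prop:ppca} gives
\begin{align*}
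\dot s&=\tr\big(\Pi(2sA+Q-s^2S)\big)/(d-p),\\
\dot U&=\Pi(AUR+sA^TU+QU-sSUR)(R-sI)^{-1},\\
\dot R&=U^TAUR+RU^TA^TU+U^TQU-RU^TSUR.
\end{align*}

In the FA form, put $L=URU^T$, $B=A-\psi S$ and $M=A\psi+\psi A^T+Q-\psi S\psi$. Then $H=M+BL+LB^T-LSL$. Since $\Pi L=0$ and $LU=UR$, Proposition~\ref{prop:fa} gives
\begin{align*}
\diag(\dot\psi)&=K^+\diag(\Pi M\Pi),\\
\dot U&=\Pi(M-\dot\psi)UR^{-1}+\Pi BU,\\
\dot R&=U^T(M-\dot\psi)U+U^TBUR+RU^TB^TU-RU^TSUR.
\end{align*}
Suppose that $A$, $Q$ and $S$ are each given as a diagonal matrix plus a factored matrix of rank $O(p)$. Then $H$ has the same structure, and $\diag(H)$ and $HU$ cost $O(dp^2)$. By Proposition~\ref{prop:cost}, the FA field can then be evaluated at any point in $O(dp^4)$ operations.

\section{Conclusion}

The projection theorem of \cite{BLB} rests on two elementary facts.
\begin{enumerate}
\item The residual $\Pi(H-\delta\psi)\Pi$ is always orthogonal to the low-rank directions. Optimality only asks that its diagonal vanish.
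\item This condition expresses all but at most $2p$ entries of $\diag(\delta\psi)$ through the $p(p+1)/2$ numbers $\Upsilon^T\diag(\delta\psi)$. The unknown is therefore confined to a subspace whose dimension is bounded independently of $d$.
\end{enumerate}
Our statements are pointwise and hold in exact arithmetic. We have not studied the floating-point behavior of \eqref{solve}, or the existence of the projected flow through points where the rank of $K$ changes.

\begin{thebibliography}{9}

\bibitem{BLB}
S.~Bonnabel, M.~Lambert, and F.~Bach.
Low-rank plus diagonal approximations for Riccati-like matrix differential equations.
arXiv:2407.03373, 2024.

\bibitem{BNW}
T.~Boot, G.~Niccodemi, and T.~Wansbeek.
Unbiased estimation of the OLS covariance matrix when the errors are clustered.
arXiv:2206.09644, 2022.

\bibitem{DS}
E.~Dobriban and W.~J. Su.
Robust inference under heteroskedasticity via the Hadamard estimator.
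arXiv:1807.00347, 2018.

\bibitem{GVL}
G.~H. Golub and C.~F. Van Loan.
\emph{Matrix Computations}.
Johns Hopkins University Press, 4th edition, 2013.

\bibitem{HRK}
H.~O. Hartley, J.~N.~K. Rao, and G.~Kiefer.
Variance estimation with one unit per stratum.
\emph{J. Amer. Statist. Assoc.}, 64:841--851, 1969.

\bibitem{KL}
O.~Koch and C.~Lubich.
Dynamical low-rank approximation.
\emph{SIAM J. Matrix Anal. Appl.}, 29(2):434--454, 2007.

\bibitem{LR}
C.~Le Bris and P.~Rouchon.
Low rank approximation for the numerical simulation of high dimensional Lindblad and Riccati equations.
arXiv:1207.4580, 2012.

\bibitem{SCPW}
J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky.
Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting.
arXiv:1204.1220, 2012.

\bibitem{TB}
M.~E. Tipping and C.~M. Bishop.
Probabilistic principal component analysis.
\emph{J. R. Stat. Soc. Ser. B}, 61(3):611--622, 1999.

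\end{thebibliography}

\end{document}
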